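\documentclass[twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\FF{\mathbb F}
\def\rE{{\rm E}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\rank}{{\rm rank}\,}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A sharp leftover hash lemma for arbitrary linear hash functions against memoryless quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case leaked information of every linear hash function, for sources that consist of independent bits, each with its own finite-dimensional quantum side information and a given conditional collision entropy.
If this entropy is $1-\log_2(1+\lambda)$, the quantum eavesdropper learns no more about the hash value than a classical wire-tapper who reads each bit with probability $\lambda$.
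The inequality holds at every block length without an error term, and for no source can $\lambda$ be replaced by a smaller number.
Hence a condition on the ranks of random submatrices describes exactly the largest class of linear hash function families that are strongly secure for these sources.

The main new step is a comparison between quantum and classical channels.
We show that every binary code, linear or not, carries at least as much information over a memoryless binary-input classical-quantum channel as over the classical channel formed by the Nussbaum--Szko{\l}a distributions of its two states.
Its optimal decoding error probability is at most twice the classical one.
By duality, every memoryless quantum eavesdropper is assigned a classical phase error channel, for which a Shor--Preskill-type security bound holds.
The main theorem then follows from a recent entropy inequality for classical linear codes, of which we include a proof.
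\end{abstract}

\section{Introduction}

Privacy amplification is usually performed with universal$_2$ hash functions \cite{Renner}.
Tsurumaru and Hayashi \cite{TH13} asked how far this class can be enlarged without losing strong security against a quantum eavesdropper.
For linear functions over $\FF_2$ they found a sufficient condition, the $\varepsilon$-almost dual universality$_2$, which concerns the dual code of the kernel.
They analyzed it in two ways.
The $\delta$-biased approach \cite{DS05,FS08} accepts general side information and measures it by the collision entropy.
The phase error correction approach \cite{SP00} applies to Pauli channels, where it reduces security to the decoding of the dual code on a classical channel.

Dual universality is not a necessary condition, and so the question of the largest class remains.
For unrestricted sources, one cannot answer it by testing classical eavesdroppers, because there are linear hash functions that resist classical side information and fail against quantum side information \cite{GKKRW}.

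In this paper, we answer the question for {\it memoryless} sources.
That is, the bits $X_1,\dots,X_n$ are independent, and Eve holds a separate quantum system $E_i$ for each of them.
She may measure these systems jointly after learning the hash function.
The states are arbitrary and may depend on $i$.
We write the collision entropy of each bit as
\[
H_2(X_i|E_i)=1-\log(1+\lambda_i).
\]
Our main result is that every $m\times n$ binary matrix $M$ satisfies
\begin{equation}
H(MX|E)\ \ge\ \rE_S\,\rank M_{S^c}.
\label{eq:intro}
\end{equation}
Here the random set $S$ contains each $i$ independently with probability $\lambda_i$, and $M_{S^c}$ consists of the columns outside $S$.
The right-hand side is the entropy of the key when $X$ is uniform and Eve simply reads the bits in $S$.
The bound is optimal in two senses.
\begin{enumerate}
\item For every matrix $M$, it is attained by a source with the given collision entropies.
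Thus it yields a necessary and sufficient condition for strong security.
\item For every one-bit source with $\lambda>0$, used independently, it fails by $\Omega(n)$ bits for some matrices once $\lambda$ is decreased.
Thus $\lambda$ is the exact reading probability needed to dominate that eavesdropper for all linear hash functions.
\end{enumerate}

The proof extends the phase error correction approach beyond Pauli channels.
It is known that the security of a linear hash function is equivalent to decoding the dual code on a certain classical-quantum (cq) channel \cite{Renes11,Renes18,Tsurumaru20}.
For a general eavesdropper, the two output states of this channel do not commute.
One can measure each output, but this gives a larger parameter than $\lambda$ in general.
We instead use the classical channel formed by the Nussbaum--Szko{\l}a distributions \cite{NS09}, which need not arise from any measurement.
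These distributions were introduced to prove lower bounds on the error in discriminating two states.
We show that they give {\it upper} bounds on the equivocation and on the decoding error of every binary code.

It then remains to compare a classical channel with an erasure channel.
The sharp form of this comparison was obtained recently in \cite{SB26}, following \cite{Sam20,HSS21}.
Our contribution is the passage from the quantum to the classical channel, together with its consequences.

The paper is organized as follows.
In Section \ref{s2}, we define the erasure leakage, state the two main theorems, and describe the largest secure class.
In Section \ref{s3}, we introduce the Nussbaum--Szko{\l}a channel and prove a trace inequality.
In Section \ref{s4}, we apply this inequality to error correcting codes.
In Section \ref{s5}, we return to privacy amplification and prove the main theorems.
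Section \ref{s6} treats key distillation with error correction and with a deterministic hash function.
Finally, in Section \ref{s7}, we compare our bounds with existing ones.

\section{Erasure leakage of a hash function family}\label{s2}

All quantum systems are finite-dimensional, $\log$ has base $2$, and inverses are taken on the support.
The letter $H$ denotes the von Neumann entropy.
Standard inequalities between entropies and distances can be found in \cite{Tomamichel}.

\subsection{Memoryless sources and leaked information}

A {\it one-bit source} is a state
\[
\omega=\sum_{x\in\FF_2}|x\rangle\langle x|\otimes\omega_x
\]
of a bit $X$ and a quantum system $E$, where $\omega_x\ge0$ and $\Tr(\omega_0+\omega_1)=1$.
The bit need not be uniform.
We put $\sigma:=\omega_0+\omega_1$ and $\Delta:=\omega_0-\omega_1$.

\begin{Dfn}
The collision parameter of $\omega$ is
\begin{equation}
\lambda(\omega):=\Tr\,\Delta\sigma^{-1/2}\Delta\sigma^{-1/2}.
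\end{equation}
\end{Dfn}

This number lies in $[0,1]$.
It is related to the collision entropy used in \cite{Renner,TH13}, with Eve's marginal as the reference state, by
\[
2^{-H_2(X|E)}=\sum_x\Tr(\omega_x\sigma^{-1/2})^2=\frac{1+\lambda(\omega)}2 .
\]

A {\it memoryless source} is a product $\Omega=\omega^1\otimes\cdots\otimes\omega^n$ of one-bit sources.
We identify a linear hash function with an $m\times n$ matrix $M$ over $\FF_2$.
The key is $K=MX$, and its {\it leaked information} is
\begin{equation}
\chi(M|\Omega):=m-H(K|E).
\end{equation}
When $K$ is uniform, this is Eve's Holevo information.
In general it is the relative entropy between $\rho_{KE}$ and $\tau_K\otimes\rho_E$, where $\tau_K$ is the fully mixed state.
Hence Pinsker's inequality gives
\begin{equation}
\|\rho_{KE}-\tau_K\otimes\rho_E\|_1\le\sqrt{(2\ln2)\,\chi(M|\Omega)}.
\end{equation}

\subsection{Erasure leakage}

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)\in[0,1]^n$, we write $S\sim\boldsymbol\lambda$ if the set $S\subset\{1,\dots,n\}$ contains each $i$ independently with probability $\lambda_i$.
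When all $\lambda_i$ equal $\lambda$, we write $\lambda$ in place of $\boldsymbol\lambda$.

\begin{Dfn}
The erasure leakage of $M$ is
\begin{equation}
\Lambda(M|\boldsymbol\lambda):=m-\rE_{S\sim\boldsymbol\lambda}\,\rank M_{S^c}.
\end{equation}
\end{Dfn}

It is nondecreasing in each $\lambda_i$.
Let $D=(\ker M)^\perp$ be the row space of $M$, and let $D_S$ be the subcode of words supported in $S$.
If $M$ has rank $m$, then
\begin{equation}
\Lambda(M|\boldsymbol\lambda)=\rE_{S\sim\boldsymbol\lambda}\dim D_S.
\label{eq:dualform}
\end{equation}

In the {\it erasure source} with parameter $\lambda$, the bit is uniform, and Eve receives it with probability $\lambda$ and receives an erasure symbol otherwise.
Its collision parameter is $\lambda$.
For a product of erasure sources, the key is uniform on a coset of the column space of $M_{S^c}$, given Eve's data.
Hence the leaked information is exactly $\Lambda(M|\boldsymbol\lambda)$, as is familiar from \cite{OW84}.

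We can now state the main theorems, which are proved in Section \ref{s5}.

\begin{Thm}\label{thm:main}
Let $\Omega=\omega^1\otimes\cdots\otimes\omega^n$ be a memoryless source with $\lambda(\omega^i)\le\lambda_i$ for all $i$.
Then every $m\times n$ matrix $M$ over $\FF_2$ satisfies
\begin{equation}
\chi(M|\Omega)\le\Lambda(M|\boldsymbol\lambda).
\label{eq:main}
\end{equation}
Equality holds for the product of the erasure sources with parameters $\lambda_i$.
\end{Thm}

\begin{Thm}\label{thm:tight}
Let $\omega$ be any one-bit source, and let $0\le\lambda'<\lambda(\omega)$.
There are a constant $c>0$ and, for infinitely many $n$, matrices $M_n$ with $n$ columns and at least $cn$ linearly independent rows, such that
\[
\Lambda(M_n|\lambda')\le2^{-cn}
\quad\text{and}\quad
\chi(M_n|\omega^{\otimes n})\ge cn .
\]
\end{Thm}

\subsection{The largest class of secure families}

Consider a family $\{M_r\}$ of $m\times n$ matrices for each $n$.
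The index $r$ is chosen independently of the source and is announced, so the leaked information is $\rE_r\,\chi(M_r|\Omega)$.
A family may consist of a single matrix.

\begin{Dfn}
A sequence of families is strongly secure at level $\lambda$ if $\rE_r\,\chi(M_r|\Omega)\to0$ as $n\to\infty$, uniformly over all memoryless sources whose collision parameters are at most $\lambda$.
\end{Dfn}

Since the same source attains equality in (\ref{eq:main}) for every $r$, Theorem \ref{thm:main} gives the following characterization.

\begin{Crl}\label{crl:class}
For a sequence of linear hash function families, the following are equivalent.
\begin{enumerate}
\item It is strongly secure at level $\lambda$.
\item It is strongly secure at level $\lambda$ when Eve's systems are restricted to be classical.
\item $\rE_r\,\Lambda(M_r|\lambda)\to0$.
\end{enumerate}
\end{Crl}

Because $\Lambda(M|\lambda)\ge m-(1-\lambda)n$, no member of this class has asymptotic rate above $1-\lambda$.
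Below that rate, the class contains the dual universal families of \cite{TH13}.
Indeed, a family of surjective functions is $\varepsilon$-almost dual universal$_2$ if each nonzero word lies in the row space $D_r$ with probability at most $\varepsilon2^{m-n}$.
For a fixed set $S$, this gives
\[
\rE_r\dim(D_r)_S\le\rE_r\bigl(|(D_r)_S|-1\bigr)\le\varepsilon2^{|S|+m-n}.
\]
If $m\le(1-\lambda-3\delta)n$ and $\varepsilon\le2^{\delta n}$ with $\delta>0$, we use this estimate for $|S|\le(\lambda+\delta)n$ and Hoeffding's inequality otherwise, and obtain
\begin{equation}
\rE_r\,\Lambda(M_r|\lambda)\le2^{-\delta n}+ne^{-2\delta^2n}.
\label{eq:du}
\end{equation}

\section{The Nussbaum--Szko{\l}a channel}\label{s3}

Let $A_0,A_1$ be positive semidefinite operators on the same space.
Choose complete orthonormal eigenbases $\{|\alpha_j\rangle\}$ of $A_0$ and $\{|\beta_k\rangle\}$ of $A_1$, with eigenvalues $\mu_j$ and $\nu_k$.
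For $y=(j,k)$, put
\begin{equation}
c(y):=|\langle\alpha_j|\beta_k\rangle|^2,\quad a_0(y):=\mu_j,\quad a_1(y):=\nu_k.
\label{eq:data}
\end{equation}
The matrix $c(j,k)$ is doubly stochastic.
Hence, for every function $g$ and for $x=0,1$,
\begin{equation}
\Tr g(A_x)=\sum_y c(y)\,g(a_x(y)).
\label{eq:marg}
\end{equation}

\begin{Dfn}
The Nussbaum--Szko{\l}a (NS) channel of a cq channel $x\mapsto\rho_x$, $x\in\FF_2$, is the classical channel
\[
W(y|x):=c(y)\,a_x(y),
\]
where the data (\ref{eq:data}) are formed from $A_x=\rho_x$.
\end{Dfn}

Our results hold for any choice of eigenbases.
The Bhattacharyya parameter of this channel is
\begin{equation}
Z(W):=\sum_y\sqrt{W(y|0)W(y|1)}=\Tr\sqrt{\rho_0}\sqrt{\rho_1}.
\label{eq:bhat}
\end{equation}

The next lemma replaces one quantum system by its NS data in the presence of another quantum system.
It is essential that $R_0$ and $R_1$ need not commute.

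\begin{Lmm}\label{lem:trace}
Let $\phi$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $\phi'$ operator monotone on $(0,\infty)$.
Then, for all positive semidefinite $A_0,A_1$ and $R_0,R_1$,
\begin{align}
&\Tr\phi(A_0\otimes R_0+A_1\otimes R_1)\nonumber\\
&\quad\le\sum_y c(y)\,\Tr\phi\bigl(a_0(y)R_0+a_1(y)R_1\bigr).
\label{eq:trace}
\end{align}
\end{Lmm}

\begin{proof}
It suffices to treat $t\mapsto\phi(t+\eta)$ for $\eta>0$ and then let $\eta\to0$.
Thus we may assume that $\phi'$ is continuous and operator monotone on $[0,\infty)$.

For $t\ge0$, define
\begin{align*}
A(t)&:=\sum_j\min\{\mu_j,t\}\,|\alpha_j\rangle\langle\alpha_j|,\\
\Pi(t)&:=\sum_{j:\,\mu_j>t}|\alpha_j\rangle\langle\alpha_j|,\\
G(t)&:=\Tr\phi\bigl(A(t)\otimes R_0+A_1\otimes R_1\bigr).
\end{align*}
The function $G$ is continuous.
Away from the finitely many points $\mu_j$, we have $A'(t)=\Pi(t)$, and so
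\[
G'(t)=\Tr(\Pi(t)\otimes R_0)\,\phi'\bigl(A(t)\otimes R_0+A_1\otimes R_1\bigr).
\]
Now $\Pi(t)\otimes R_0\ge0$ and $A(t)\otimes R_0\le tI\otimes R_0$.
By the operator monotonicity of $\phi'$,
\begin{align*}
G'(t)&\le\Tr(\Pi(t)\otimes R_0)\,\phi'\bigl(tI\otimes R_0+A_1\otimes R_1\bigr)\\
&=\sum_{j:\,\mu_j>t}\sum_k c(j,k)\,\Tr R_0\,\phi'(tR_0+\nu_kR_1).
\end{align*}
The equality holds because the argument of $\phi'$ is now block diagonal in the basis $\{|\beta_k\rangle\}$.

The last trace is the derivative of $\Tr\phi(tR_0+\nu_kR_1)$.
Integrating from $0$ to $t_*:=\max_j\mu_j$, we obtain
\begin{align*}
G(t_*)-G(0)\le{}&\sum_{j,k}c(j,k)\,\Tr\phi(\mu_jR_0+\nu_kR_1)\\
&-\sum_{j,k}c(j,k)\,\Tr\phi(\nu_kR_1).
\end{align*}
The second sum equals $G(0)$, since $\sum_jc(j,k)=1$.
Finally, $G(t_*)$ is the left-hand side of (\ref{eq:trace}).
\end{proof}

Now take $n$ pairs $(A^i_0,A^i_1)$ with data $c^i,a^i_0,a^i_1$.
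For $x\in\FF_2^n$ and $y=(y_1,\dots,y_n)$, we use the product notation
\begin{gather*}
A_x:=\bigotimes_iA^i_{x_i},\qquad c(y):=\prod_ic^i(y_i),\\
a_x(y):=\prod_ia^i_{x_i}(y_i).
\end{gather*}
Identity (\ref{eq:marg}) remains valid in this notation.

\begin{Lmm}\label{lem:tensor}
For $\phi$ as in Lemma \ref{lem:trace} and arbitrary weights $w_x\ge0$,
\begin{equation}
\Tr\phi\Bigl(\sum_{x\in\FF_2^n}w_xA_x\Bigr)
\le\sum_yc(y)\,\phi\Bigl(\sum_{x\in\FF_2^n}w_xa_x(y)\Bigr).
\end{equation}
\end{Lmm}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial.
Separating the first coordinate, write the operator on the left as $A^1_0\otimes R_0+A^1_1\otimes R_1$, and apply Lemma \ref{lem:trace}.
For each $y_1$, the operator $a^1_0(y_1)R_0+a^1_1(y_1)R_1$ is a sum of the same form with $n-1$ factors.
Its weights are $a^1_0(y_1)w_{0x'}+a^1_1(y_1)w_{1x'}\ge0$ for $x'\in\FF_2^{n-1}$, so the induction hypothesis applies.
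\end{proof}

\section{Application to error correcting codes}\label{s4}

\subsection{Arbitrary codes}

Let a word $U\in\FF_2^n$ have an arbitrary distribution $P$, for example the uniform distribution on a code.
Let $B$ be the output when its bits are sent through independent cq channels $(\rho^i_0,\rho^i_1)$, and let $Y$ be the output when they are sent through the corresponding NS channels.
We denote the minimum average error probabilities of guessing $U$ by $P_e(U|B)$ and $P_e(U|Y)$.
In the former, joint measurements are allowed.

\begin{Thm}\label{thm:ns}
For every distribution $P$ and all independent binary-input cq channels,
\begin{align}
H(U|B)&\le H(U|Y),\label{eq:nsH}\\
P_e(U|B)&\le2P_e(U|Y).\label{eq:nsP}
\end{align}
\end{Thm}

\begin{proof}
First, apply Lemma \ref{lem:tensor} with $\phi(t)=t\log t$, $A_u=\rho_u$ and $w_u=P(u)$.
Writing $q(y):=\sum_uP(u)a_u(y)$, we get
\[
H(B)\ge-\sum_yc(y)\,q(y)\log q(y).
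\]
On the other hand, (\ref{eq:marg}) gives
\[
H(\rho_u)=-\sum_yc(y)\,a_u(y)\log a_u(y).
\]
Therefore
\[
I(U;B)\ge\sum_{u,y}P(u)c(y)a_u(y)\log\frac{a_u(y)}{q(y)}=I(U;Y),
\]
which is equivalent to (\ref{eq:nsH}).

Next, put $T_u:=P(u)\rho_u$, $N:=\sum_uT_u^2$ and $\Gamma:=\Tr\sqrt N$.
Apply Lemma \ref{lem:tensor} with $\phi(t)=-\sqrt t$, the operators $(\rho^i_0)^2,(\rho^i_1)^2$, and the weights $P(u)^2$.
We keep the same eigenbases, so $c(y)$ is unchanged.
This gives
\begin{align}
\Gamma&\ge\sum_yc(y)\Bigl(\sum_uP(u)^2a_u(y)^2\Bigr)^{1/2}\nonumber\\
&\ge\sum_y\max_uP(u)W(y|u)=1-P_e(U|Y).
\label{eq:gamma}
\end{align}

We finish with the generalized Holevo--Curlander bound \cite{Tyson09}, whose proof we recall.
The operators $N^{-1/2}T_u^2N^{-1/2}$ form a measurement on the support of $N$.
Its success probability is $\sum_u\|T_uN^{-1/2}T_u^{1/2}\|_2^2$.
Since $\sum_u\Tr T_u=1$ and
\[
\Gamma=\sum_u\Tr\,T_u^{1/2}\bigl(T_uN^{-1/2}T_u^{1/2}\bigr),
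\]
the Cauchy--Schwarz inequality shows that this probability is at least $\Gamma^2$.
Together with (\ref{eq:gamma}), this proves (\ref{eq:nsP}).
\end{proof}

Thus every bound on the maximum likelihood decoding error of a code on the NS channel also holds, up to a factor $2$, on the cq channel.
We make no claim about the complexity of the decoding measurement.

\subsection{Linear codes}

A classical binary-input channel is {\it symmetric} if an involution of its finite output alphabet exchanges $W(\cdot|0)$ and $W(\cdot|1)$.
We need the following classical fact.

\begin{proposition}\label{prop:cl}
Let $U$ be uniform on a linear code $D\subset\FF_2^n$, and let $Y$ be its output through independent symmetric classical channels $W_1,\dots,W_n$.
Then, with $\boldsymbol z=(Z(W_1),\dots,Z(W_n))$,
\[
H(U|Y)\le\rE_{S\sim\boldsymbol z}\dim D_S .
\]
\end{proposition}

For identical channels, this is the main inequality of \cite{SB26}.
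We give a complete proof in the Appendix, since our channels may depend on the coordinate.

We call a cq channel {\it symmetric} if $\rho_1=J\rho_0J$ for a Hermitian unitary $J$.
In this case we may choose $|\beta_k\rangle=J|\alpha_k\rangle$.
Then $\nu_k=\mu_k$ and $c(j,k)=c(k,j)$, so the NS channel is symmetric under $(j,k)\mapsto(k,j)$.
Combining (\ref{eq:bhat}), Theorem \ref{thm:ns} and Proposition \ref{prop:cl}, we obtain the following.

\begin{Crl}\label{crl:cq}
Let $U$ be uniform on a linear code $D$, and let $B$ be its output through independent symmetric cq channels.
Then, with $z_i=\Tr\sqrt{\rho^i_0}\sqrt{\rho^i_1}$,
\[
H(U|B)\le\rE_{S\sim\boldsymbol z}\dim D_S .
\]
\end{Crl}

Repetition codes show that this parameter is optimal for each individual channel.

\begin{Lmm}\label{lem:rep}
Fix a symmetric cq channel, and put $z=\Tr\sqrt{\rho_0}\sqrt{\rho_1}$.
Let $h_d$ be the value of $H(U|B)$ for the code $\{0^d,1^d\}$.
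Then $\lim_{d\to\infty}h_d^{1/d}=z$.
\end{Lmm}

\begin{proof}
Corollary \ref{crl:cq} gives $h_d\le z^d$.
Conversely, the conditional entropy is at least the conditional min-entropy, so
\[
h_d\ge-\log\bigl(1-P_e(U|B)\bigr)\ge P_e(U|B).
\]
The quantum Chernoff lower bound \cite{NS09} states that
\[
\liminf_{d\to\infty}P_e(U|B)^{1/d}\ge\inf_{0<s<1}\Tr\rho_0^{1-s}\rho_1^s .
\]
The trace equals $\sum_{j,k}c(j,k)\mu_j^{1-s}\mu_k^s$.
It is convex in $s$ and invariant under $s\mapsto1-s$.
Hence the infimum is attained at $s=1/2$ and equals $z$.
\end{proof}

\section{Privacy amplification}\label{s5}

\subsection{The dual channel of a source}

We use the duality between privacy amplification and decoding with quantum side information \cite{Renes11,Renes18,Tsurumaru20}.
For the reader's convenience, we derive the identities that we need.

Given a one-bit source $\omega$, define an operator from $\mathbb C^2\otimes E$ to $E$ by
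\[
V:=\sum_{x\in\FF_2}\langle x|\otimes\sqrt{\omega_x},
\]
and let $J:={\rm diag}(1,-1)\otimes I$.
Then $VV^\dagger=\sigma$ and $VJV^\dagger=\Delta$.
The {\it dual channel} of $\omega$ is the symmetric cq channel
\[
\rho_0:=V^\dagger V,\qquad\rho_1:=J\rho_0J .
\]
Since $\sqrt{\rho_0}=V^\dagger\sigma^{-1/2}V$, we have
\begin{equation}
\Tr\sqrt{\rho_0}\sqrt{\rho_1}
=\Tr\bigl(\sigma^{-1/2}VJV^\dagger\bigr)^2=\lambda(\omega).
\label{eq:Qlambda}
\end{equation}
We write $F(\rho,\rho'):=\|\sqrt\rho\sqrt{\rho'}\|_1$ for the fidelity.

\begin{Lmm}\label{lem:dual}
Let $M$ have rank $m$ and row space $D$.
Let $U$ be uniform on $D$, and let $B$ be its output through the dual channels of $\omega^1,\dots,\omega^n$.
Then
\begin{align}
\chi(M|\Omega)&=H(U|B),\label{eq:dualH}\\
F(\rho_{KE},\tau_K\otimes\rho_E)&=\Gamma,\label{eq:dualF}
\end{align}
where $\Gamma$ is defined as in the proof of Theorem \ref{thm:ns}.
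\end{Lmm}

\begin{proof}
For $x\in\FF_2^n$ and $k\in\FF_2^m$, put $\omega_x:=\bigotimes_i\omega^i_{x_i}$ and
\[
V_k:=\sum_{x:\,Mx=k}\langle x|\otimes\sqrt{\omega_x},\qquad V:=\sum_kV_k .
\]
Then $\rho_{KE}=\bigoplus_kV_kV_k^\dagger$ and $\rho_E=VV^\dagger$.
The output state for the word $u$ is $\rho_u=J_uV^\dagger VJ_u$, where $J_u$ multiplies $|x\rangle$ by $(-1)^{u\cdot x}$.

The average of $(-1)^{u\cdot(x+x')}$ over $u\in D$ is $1$ if $Mx=Mx'$, and is $0$ otherwise.
Hence
\begin{align}
2^{-m}\sum_{u\in D}\rho_u&=\bigoplus_kV_k^\dagger V_k,\label{eq:av1}\\
2^{-m}\sum_{u\in D}\rho_u^2&=\bigoplus_kV_k^\dagger\rho_EV_k.\label{eq:av2}
\end{align}
For any operator $A$, the products $A^\dagger A$ and $AA^\dagger$ have the same nonzero eigenvalues.
Thus (\ref{eq:av1}) gives $H(B)=H(KE)$, and also $H(\rho_u)=H(E)$ for every $u$.
It follows that $I(U;B)=H(K|E)$, which is (\ref{eq:dualH}).
By (\ref{eq:av2}),
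\begin{align*}
\Gamma&=2^{-m/2}\sum_k\Tr\sqrt{V_k^\dagger\rho_EV_k}\\
&=\sum_kF\bigl(V_kV_k^\dagger,\,2^{-m}\rho_E\bigr),
\end{align*}
which is (\ref{eq:dualF}).
\end{proof}

\subsection{Evaluation by a classical phase error channel}

\begin{Dfn}
The phase error channel $W_\omega$ of a one-bit source $\omega$ is the NS channel of its dual channel.
\end{Dfn}

By (\ref{eq:bhat}) and (\ref{eq:Qlambda}), $W_\omega$ is a symmetric classical channel with $Z(W_\omega)=\lambda(\omega)$.
It can be written down directly.
Let $\sigma=\sum_js_j|j\rangle\langle j|$ with $s_j>0$.
The vectors $s_j^{-1/2}V^\dagger|j\rangle$ are the eigenvectors of $\rho_0$ with nonzero eigenvalues.
For the corresponding outputs we find
\begin{equation}
W_\omega(j,k|0)=\frac{|\Delta_{jk}|^2}{s_k},\qquad
W_\omega(j,k|1)=\frac{|\Delta_{jk}|^2}{s_j}.
\label{eq:explicit}
\end{equation}
Every other output that occurs reveals the input.

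\begin{Thm}\label{thm:phase}
Let $\Omega$ be a memoryless source, and let $M$ have rank $m$ and row space $D$.
Let $U$ be uniform on $D$, and let $Y$ be its output through $W_{\omega^1},\dots,W_{\omega^n}$.
Then
\begin{align}
\chi(M|\Omega)&\le H(U|Y),\label{eq:phH}\\
\|\rho_{KE}-\tau_K\otimes\rho_E\|_1&\le2\sqrt2\sqrt{P_e(U|Y)}.\label{eq:phT}
\end{align}
\end{Thm}

\begin{proof}
Inequality (\ref{eq:phH}) follows from (\ref{eq:dualH}) and (\ref{eq:nsH}).
By (\ref{eq:dualF}) and (\ref{eq:gamma}), the fidelity $F$ of the two states in (\ref{eq:phT}) is at least $1-P_e(U|Y)$.
The trace norm of their difference is at most $2\sqrt{1-F^2}$, which gives (\ref{eq:phT}).
\end{proof}

Inequality (\ref{eq:phT}) has the same form and constant as the phase error bound used in \cite{TH13} for Pauli channels.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Deleting a row of $M$ that depends linearly on the other rows decreases both sides of (\ref{eq:main}) by one.
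So we may assume that $M$ has rank $m$.
By (\ref{eq:phH}), Proposition \ref{prop:cl} and (\ref{eq:dualform}),
\[
\chi(M|\Omega)\le\Lambda\bigl(M\,|\,\lambda(\omega^1),\dots,\lambda(\omega^n)\bigr).
\]
The monotonicity of $\Lambda$ gives (\ref{eq:main}).
The case of equality was verified in Section \ref{s2}.
\end{proof}

\subsection{Optimality for each source}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
The row space of the parity function on $d$ bits is $\{0^d,1^d\}$.
By (\ref{eq:dualH}), its leaked information for $\omega^{\otimes d}$ is the number $h_d\le1$ of Lemma \ref{lem:rep}, formed from the dual channel.
By that lemma and (\ref{eq:Qlambda}), $h_d^{1/d}\to\lambda(\omega)$.
Hence we can fix $d$ and $\gamma$ with
\[
(\lambda')^d<\gamma<h_d .
\]

Let $n=d\ell$ and $m=\ell-\lceil\gamma\ell\rceil$.
A uniformly random $m\times\ell$ matrix of rank $m$ is dual universal$_2$ with $\varepsilon=1$.
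So by (\ref{eq:du}), there is such a matrix $G$ for which $\Lambda(G|(\lambda')^d)$ is exponentially small in $\ell$.
Split $X$ into $\ell$ blocks of length $d$, let $X'\in\FF_2^\ell$ list their parities, and define $M_nX:=GX'$.

The row space of $M_n$ is obtained from that of $G$ by repeating each coordinate $d$ times.
A block lies inside $S\sim\lambda'$ with probability $(\lambda')^d$, independently of the other blocks.
Thus (\ref{eq:dualform}) gives
\[
\Lambda(M_n|\lambda')=\Lambda(G|(\lambda')^d).
\]
On the other hand, $H(GX'|E)\le H(X'|E)=\ell(1-h_d)$, and so
\[
\chi(M_n|\omega^{\otimes n})\ge(h_d-\gamma)\ell-1 .
\]
Since $d$ is fixed and $\gamma<1$, all the assertions hold for a small $c>0$ and all large $\ell$.
\end{proof}

\section{Key distillation}\label{s6}

\subsection{Privacy amplification after error correction}

Let $C_2\subset C_1\subset\FF_2^n$ be linear codes.
Choose a full-rank parity check matrix $M$ of $C_2$ whose upper block $M_1$ is a parity check matrix of $C_1$.
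Its lower block $M_2$ has $l=\dim C_1-\dim C_2$ rows.
Alice announces the syndrome $M_1X$ for error correction, and keeps $M_2X$ as the key.

For a memoryless source with collision parameters at most $\lambda_i$, the chain rule and Theorem \ref{thm:main} give
\begin{align}
&l-H(M_2X|E,M_1X)\nonumber\\
&\quad=\chi(M|\Omega)-\chi(M_1|\Omega)\nonumber\\
&\quad\le\rE_{S\sim\boldsymbol\lambda}\dim(C_2^\perp)_S .
\label{eq:pair}
\end{align}
This is a sufficient condition for the security of an arbitrary code pair.
It discards the nonnegative term $\chi(M_1|\Omega)$, and we do not claim that it is necessary when $C_1\ne\FF_2^n$.

\subsection{Deterministic hash function}

Fix $0<R<1-\lambda$ and $\beta<1/2$.
For all large $n=2^k$, the polar code of dimension $\lfloor Rn\rfloor$ designed for erasure probability $\lambda$ recovers its erased bits except with probability $2^{-n^\beta}$ \cite{Arikan09,AT09}.
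Let $M$ be its generator matrix.
Then $Mx$ can be computed with $O(n\log n)$ operations, and Theorem \ref{thm:main} gives
\[
\chi(M|\Omega)\le n2^{-n^\beta}
\]
simultaneously for all memoryless sources with collision parameters at most $\lambda$.

Thus a fixed function approaches the best possible rate for this class of sources.
No property of polar codes other than their performance on erasures is used in the security proof.
The deterministic function of \cite{TH13} reaches a higher rate on the smaller class of independent and identical Pauli channels.

\subsection{An example}\label{s6c}

Suppose that Alice's bit $x$ is uniform, and that Eve holds the environment of a phase flip channel with error probability $0<p<1/2$.
Her state is $\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle$.
Suppose also that Alice privately flips each bit with probability $q\le1/2$ before hashing.
Then $\sigma={\rm diag}(1-p,p)$, and $\Delta$ has only the off-diagonal entries $(1-2q)\sqrt{p(1-p)}$.

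By (\ref{eq:explicit}), the phase error channel is a binary symmetric channel with error probability $p$ with probability $(1-2q)^2$, and is noiseless otherwise.
The receiver knows which case occurred.
Hence
\begin{equation}
\lambda(\omega)=2(1-2q)^2\sqrt{p(1-p)}.
\end{equation}
For $q=0$ we recover the usual phase error channel.

\section{Relation with existing results}\label{s7}

\subsection{Comparison with the $\delta$-biased approach}

Let $M$ have full row rank.
The Fourier calculation of \cite{FS08,TH13}, together with $H(K|E)\ge H_2(K|E)$, gives for a memoryless source
\begin{equation}
\chi(M|\Omega)\le\log\sum_{u\in D}\prod_{i:\,u_i=1}\lambda_i
=\log\rE_{S\sim\boldsymbol\lambda}|D_S| .
\label{eq:delta}
\end{equation}
Theorem \ref{thm:main} replaces the right-hand side by $\rE_S\log|D_S|$, which is never larger.

The difference can be linear in $n$.
For equal parameters, the MacWilliams identity gives $\rE_S|D_S|\ge2^{m-n}(1+\lambda)^n$ for every $D$.
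So (\ref{eq:delta}) cannot prove security at rates above $1-\log(1+\lambda)$, whereas (\ref{eq:main}) does so up to $1-\lambda$.
For dual universal families one can also use smoothing, and reach the conditional entropy of a given source.
Our theorem does not improve that rate, but it applies to every matrix.

\subsection{Comparison with existing erasure bounds}

Two routes from erasure decoding to quantum security were available from existing results.
First, Samorodnitsky's inequality \cite{Sam20}, in the form used in \cite{HSS21}, bounds the right-hand side of (\ref{eq:delta}) by $\Lambda(M|\log(1+\lambda))$.
Second, one can apply a fidelity-preserving measurement to each output of the dual channel, and then use \cite{SB26}.
This gives $\Lambda(M|t)$, where $t=F(\rho_0,\rho_1)=\|\Delta\|_1$.

Both parameters are at least $\lambda$, and in general they are larger.
In the example of Section \ref{s6c} with $p=0.1$ and $q=1/4$,
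\[
t=0.3,\qquad\log(1+\lambda)\approx0.202,\qquad\lambda=0.15 .
\]
By Theorem \ref{thm:tight}, the last value cannot be improved.

Two extreme cases of Theorem \ref{thm:main} follow from earlier work.
For uniform bits and classical symmetric eavesdroppers, it follows from the less noisy comparison with the erasure channel; see \cite{PW17}.
For uniform bits and identical pure-state eavesdroppers, the dual channel is classical, and the theorem is the dual of \cite{SB26}.
Theorem \ref{thm:ns} is what allows arbitrary mixed states.

\subsection{The Nussbaum--Szko{\l}a distributions}

These distributions are a standard tool in quantum hypothesis testing \cite{NS09,ANSV08}.
They also appear in upper bounds on the error probability, through comparisons of pairs of hypotheses \cite{Li16,CL26}.
In particular, we claim no novelty for (\ref{eq:nsP}) in the case of two codewords.
For scalar $R_0,R_1$ and $\phi(t)=t\log t$, Lemma \ref{lem:trace} can also be deduced from the Golden--Thompson inequality.
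To our knowledge, the version with operator coefficients is new, as is the resulting comparison of an entire code with one memoryless classical channel.

\section{Conclusion}

In this paper, we have shown that, among memoryless one-bit sources with given collision entropies, the erasure source is the worst for every linear hash function, even when the side information is quantum.
This identifies the largest class of linear hash function families that are strongly secure for these sources.
We have also shown that the erasure probability in this comparison is optimal for each individual source.
The main tool was a comparison of a binary-input cq channel with its Nussbaum--Szko{\l}a channel, valid for every code.

The proofs use the independence of the bits, and they do not cover general correlated attacks.
We also leave open whether the erasure leakage of the syndrome can be subtracted from the right-hand side of (\ref{eq:pair}), which would give an exact result for all code pairs.

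\appendix[Proof of Proposition \ref{prop:cl}]

In this appendix, entropies are measured in nats.

{\it Reduction to binary symmetric channels.}
Group the outputs of a symmetric channel into the orbits of its involution.
The orbit is independent of the input.
Given the orbit, the channel is equivalent to a binary symmetric channel with some error probability $p\le1/2$, and $Z(W)$ is the average of $2\sqrt{p(1-p)}$.
The function
\[
\Psi(\boldsymbol z):=\rE_{S\sim\boldsymbol z}\ln|D_S|
\]
is affine in each $z_i$.
Hence, by conditioning on the orbits, it suffices to treat binary symmetric channels.

Let $e\in\FF_2^n$ have independent bits with $\Pr[e_i=1]=p_i\in[0,1/2]$, and put $z_i=2\sqrt{p_i(1-p_i)}$.
Let $s=e+D$ be its coset.
Since $U$ is uniform on $D$,
\[
H(U|U+e)=H(e|s)=:\Phi(\boldsymbol z).
\]
The function $\Phi$ is continuous on $[0,1]^n$, and it equals $\Psi$ on $\{0,1\}^n$.
We must prove that $\Phi\le\Psi$ everywhere.

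For a fixed $\boldsymbol z$, let $\mathcal I:=\{i:0<z_i<1\}$.
For $i\in\mathcal I$, define $L_i:=\ln\frac{1-p_i}{p_i}>0$, $b_i(s):=\Pr[e_i=1|s]$, and
\begin{align*}
H_{i,1}&:=\rE_s\bigl[-b_i\ln b_i\bigr],\\
H_{i,0}&:=\rE_s\bigl[-(1-b_i)\ln(1-b_i)\bigr].
\end{align*}
Let $\boldsymbol z^{(i)}$ denote $\boldsymbol z$ with its $i$th entry replaced by $0$.

\begin{Lmm}\label{lem:der}
For $i\in\mathcal I$, the partial derivative $\partial_i\Phi(\boldsymbol z)$ exists, and
\[
z_i\,\partial_i\Phi(\boldsymbol z)-\bigl(\Phi(\boldsymbol z)-\Phi(\boldsymbol z^{(i)})\bigr)
=\frac{H_{i,1}-H_{i,0}}{1-2p_i}.
\]
\end{Lmm}

\begin{proof}
Revealing $e_i$ is equivalent to setting $p_i=0$.
Hence
\begin{equation}
\Phi(\boldsymbol z)-\Phi(\boldsymbol z^{(i)})=H(e_i|s)=H_{i,0}+H_{i,1}.
\label{eq:a1}
\end{equation}
Let $\pi$ be the distribution of the coset when $p_i=0$, and let $v$ be the $i$th unit vector.
Then
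\[
H(e_i|s)=\sum_sg\bigl((1-p_i)\pi(s),\ p_i\pi(s+v)\bigr),
\]
where $g(a,b):=a\ln\frac{a+b}a+b\ln\frac{a+b}b$.
A term with a zero argument vanishes identically.
For the other terms, $\partial_ag=\ln\frac{a+b}a$ and $\partial_bg=\ln\frac{a+b}b$.
Therefore
\begin{equation}
\frac{\partial\Phi}{\partial p_i}=\frac{H_{i,1}}{p_i}-\frac{H_{i,0}}{1-p_i}.
\label{eq:a2}
\end{equation}
The lemma follows from (\ref{eq:a1}), (\ref{eq:a2}) and
\[
z_i\frac\partial{\partial z_i}=\frac{2p_i(1-p_i)}{1-2p_i}\frac\partial{\partial p_i}.\qedhere
\]
\end{proof}

\begin{Lmm}\label{lem:sum}
$\sum_{i\in\mathcal I}L_i(H_{i,1}-H_{i,0})\ge0$.
\end{Lmm}

\begin{proof}
Fix a coset $s$ of positive probability.
The conditional distribution $Q$ of $e$ is supported on the affine space
\[
\mathcal A:=\{e\in s:\ e_i=0\text{ whenever }p_i=0\}.
\]
On this space it is proportional to $\exp(-\mathcal E(e))$, where $\mathcal E(e):=\sum_{i\in\mathcal I}L_ie_i$.
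By the Gibbs variational principle, $Q$ maximizes $H(Q')-\rE_{Q'}\mathcal E$ among all distributions $Q'$ on $\mathcal A$.

For $k\ge1$, let $Q_k$ be the distribution of the sum over $\FF_2$ of $2k+1$ independent samples from $Q$.
It is supported on $\mathcal A$, because the number of summands is odd.
Also $H(Q_k)\ge H(Q)$, because the summands are independent.
Hence $\rE_{Q_k}\mathcal E\ge\rE_Q\mathcal E$.
With $t_i:=1-2b_i(s)$, the $i$th bit equals $1$ under $Q_k$ with probability $(1-t_i^{2k+1})/2$.
Thus
\begin{equation}
\sum_{i\in\mathcal I}L_i\bigl(t_i-t_i^{2k+1}\bigr)\ge0 .
\label{eq:odd}
\end{equation}

For $b\in[0,1]$ and $t=1-2b$, the power series of $(1\pm t)\ln(1\pm t)$ and the identity $\sum_{k\ge1}\frac1{2k(2k+1)}=1-\ln2$ give
\[
-b\ln b+(1-b)\ln(1-b)=\sum_{k\ge1}\frac{t-t^{2k+1}}{2k(2k+1)} .
\]
We sum (\ref{eq:odd}) with these positive coefficients and average over $s$.
\end{proof}

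{\it Completion of the proof.}
Suppose that the maximum of $\Phi-\Psi$ on $[0,1]^n$ is positive.
Among the maximizers, choose $\boldsymbol z$ with the largest number of zero entries.
It is not a vertex of the cube, so $\mathcal I$ is nonempty.

Let $i\in\mathcal I$.
Then $\partial_i\Phi(\boldsymbol z)=\partial_i\Psi(\boldsymbol z)$, and $\boldsymbol z^{(i)}$ is not a maximizer.
Since $\Psi$ is affine in $z_i$,
\[
\Phi(\boldsymbol z)-\Phi(\boldsymbol z^{(i)})
>\Psi(\boldsymbol z)-\Psi(\boldsymbol z^{(i)})
=z_i\,\partial_i\Phi(\boldsymbol z).
\]
By Lemma \ref{lem:der}, $H_{i,1}<H_{i,0}$ for every $i\in\mathcal I$.
This contradicts Lemma \ref{lem:sum}.
\hfill$\square$

\end{document}
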